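\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Xs}{\Xi_{\mathrm{sp}}}
\newcommand{\Xr}{\Xi_{r}}
\DeclareMathOperator{\spc}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Computing spectra in operator algebras]{Computing spectra in operator algebras -- On the Solvability Complexity Index of separable $C^*$-algebras and of von Neumann algebras}
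\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\A$ be a unital $C^*$-algebra of operators on $l^2(\N)$. We consider the problem of computing the spectrum of a contraction in $\A$ from its matrix entries, given a fixed description of $\A$. We find the exact position of this problem in the Solvability Complexity Index hierarchy for every norm-separable $\A$, where four positions occur, and for every von Neumann algebra, where six occur. For separable $\A$, one limit suffices for the spectral radius if and only if $\A$ is of type I. It suffices for the spectrum if and only if self-adjoint elements have countable spectrum in every irreducible representation. In the remaining separable cases exactly two limits are needed. For arbitrary $\A$, error control from below is possible if and only if every spectrum is the closure of the eigenvalues carried by finite-dimensional $\A$-invariant subspaces. Finally, suppose that $\A$ is separable, or weakly closed, or Borel and contains the diagonal matrices. Then some one-limit algorithm computes the spectra of its self-adjoint contractions if and only if the method of uneven sections does.
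\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper settles the computational spectral problem for two families of operator classes: the separable $C^*$-algebras and the von Neumann algebras on $l^2(\N)$. The task is to compute the spectrum $\spc(A)$ from the matrix entries of $A$. Its difficulty is measured by the Solvability Complexity Index (SCI), the least number of successive limits that an algorithm needs \cite{Hansen}.

Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel \cite{BCHNS} proved that three limits are necessary and sufficient for the class of all bounded operators. They also showed that fewer suffice under assumptions such as compactness, self-adjointness or off-diagonal decay. Every further class poses a new problem, and they describe the resulting programme as an infinite classification theory. What one wants from such a theory is a rule that reads off the answer from the structure of the class.

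Arveson \cite{Arv94a,Arv94b} proposed $C^*$-algebras as the setting for infinite-dimensional numerical linear algebra. Periodic, quasi-periodic, Toeplitz and group-invariant operators each come with such an algebra. We give the rule in this setting, and find that the levels of the SCI hierarchy follow classical divisions of representation theory. Throughout, the algebra $\A$ contains the identity, the input is a contraction in $\A$, and the algorithm may use a fixed description of $\A$.

\subsection{The main results}

\begin{description}
\item[\it The boundary of one limit] For separable $\A$ we prove (Theorem \ref{thm:one})
\begin{align*}
\text{one limit suffices for the spectral radius}&\iff \A\text{ is of type I},\\
\text{one limit suffices for the spectrum}&\iff \A\text{ satisfies (S)}.
\end{align*}
Condition (S) says that self-adjoint elements have countable spectrum in every irreducible representation. In all other separable cases the SCI is two. One explicit algorithm converges whenever any algorithm does. Thus Glimm's dichotomy between tame and wild representation theory is also a dichotomy of numerical analysis.

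\item[\it Convergence forces stability] If a one-limit algorithm computes all spectra in a $C^*$-algebra, separable or not, then the spectrum is norm continuous on that algebra. This fails for general classes. For instance, the bilateral shift with one weight varying in $[0,1]$ has a discontinuous spectrum that is computable in one limit.

\item[\it Computer-assisted proofs] Algorithms whose output is certified to lie near the spectrum exist for a $C^*$-algebra exactly when finite-dimensional invariant subspaces account for all spectra (Theorem \ref{thm:error}). For separable algebras this completes the classification (Corollary \ref{cor:four}).

\item[\it Where the third limit comes from] For a von Neumann algebra, two numbers determine the position in the hierarchy (Theorem \ref{thm:vN}). Three limits are needed exactly when, after the matrix summands are removed, the dimensions of the irreducible representations have no finite bound. For example, the bounded convolution operators on any countable group that is not virtually abelian are as hard as all bounded operators.

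\item[\it Uneven sections are universal] The one-limit algorithms of \cite{BCHNS} for matrices with off-diagonal decay use rectangular truncations. We show that this decay is necessary for any one-limit computation of self-adjoint spectra, if the algebra is separable, or weakly closed, or Borel and contains all bounded potentials (Theorem \ref{thm:disp}).
\end{description}

The lower bounds are the main difficulty. For the classes in \cite{BCHNS} one defeats an algorithm by changing entries that it has not read. An algebra may allow no such local changes, and representation theory supplies model operators only in a \emph{quotient} of a subalgebra. Lifting these models usually creates new spectrum. Proposition \ref{prop:adv} lifts them so that a prescribed region stays free of spectrum, while every measurement made so far remains exactly unchanged.

\begin{remark}[Scope]
The lower bounds concern all contractions, or all self-adjoint contractions, of an algebra. A smaller class, such as its tridiagonal elements, may be easier. For algebras that are neither separable nor weakly closed we characterise error control and prove lower bounds, but we do not determine the SCI in general.
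\end{remark}

\section{Connections to previous work}

\begin{description}
\item[\it Spectral computations] We use the framework and several results of \cite{BCHNS}, collected in Theorem \ref{thm:known}. Later classifications treat particular classes of operators or other spectral quantities. These include unbounded operators \cite{CH}, spectral radii and geometric features \cite{Colbrook}, band operators on lattices and groups \cite{CCL,CLS}, and spectral types \cite{CC}. We know of no earlier classification that ranges over all separable $C^*$-algebras or all von Neumann algebras.

\item[\it Operator algebras in numerical analysis] Arveson \cite{Arv94a,Arv94b}, B\"ottcher and Silbermann \cite{BS} and Brown \cite{Brown} used $C^*$-algebras to analyse the finite section method. Eagle and McNicholl \cite{EM} compute the spectrum of a normal element that is given by norm approximations. Our inputs need not be normal, and only their entries are given.

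\item[\it Continuity of the spectrum] This is the closest earlier work. Shulman and Turovskii \cite{ST} proved that the spectral radius is continuous on type I algebras. Building on Newburgh \cite{Newburgh}, they also proved that the spectrum is continuous when all spectra in all primitive quotients are countable. T.~Shulman \cite{Shulman} proved that the spectral radius is discontinuous on every algebra that is not of type I, by lifting Kakutani's weighted shift from the CAR algebra. We take that model from her paper. Discontinuity does not by itself exclude one limit, so we enlarge the model and lift it in a different way. To our knowledge, the necessity of (S) for continuity is also new.
\end{description}

\section{The Solvability Complexity Index hierarchy and towers of algorithms}\label{sec:SCI}

We recall the definitions of \cite[\S6]{BCHNS}. A problem $\{\Xi,\Omega\}$ is a map $\Xi$ from a set $\Omega$ to a metric space, together with a set $\Lambda$ of evaluation functions on $\Omega$. Unless stated otherwise, $\Lambda$ consists of the entries $A\mapsto\langle Ae_j,e_i\rangle$. We consider $\Xs(A)=\spc(A)$, with the Hausdorff metric, and the spectral radius $\Xr(A)=r(A)$.

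\begin{definition}[Algorithms and towers]
A \emph{general algorithm} $\Gamma$ assigns to each $A\in\Omega$ an output $\Gamma(A)$ and a finite set $\Lambda_\Gamma(A)\subset\Lambda$. Both are unchanged if $A$ is replaced by any $B\in\Omega$ that agrees with $A$ on $\Lambda_\Gamma(A)$. A \emph{tower of height $k$} is a family of general algorithms such that
\[
\Xi(A)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(A)\qquad(A\in\Omega).
\]
We write $\Gamma_n(A)$ for the term with $n_k=n$ after the inner $k-1$ limits have been taken.
\end{definition}

A problem is in $\Delta_{k+1}$ if it has a tower of height $k\geq1$. It is in $\Delta_1$ if it has a tower of height one with error at most $2^{-n}$. A set-valued problem is in $\Sigma_k$ if it has a tower of height $k$ with $\Gamma_n(A)$ inside the closed $2^{-n}$-neighbourhood of $\Xi(A)$. It is in $\Pi_k$ if the same holds with the two sets exchanged. For real-valued problems, $\Pi_k$ means that the last limit is from above.

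\begin{remark}[The model of computation]
The superscript $G$ refers to general algorithms with exact input. The superscript $A$ refers to arithmetic towers, which here are Turing machines that can request each evaluation to any given accuracy. As in \cite{BCHNS}, $\Lambda$ may also contain countably many constants. These depend on the class $\Omega$ but not on the input. Constants have no effect on the lower bounds.
\end{remark}

Let $P_S$ be the coordinate projection onto $l^2(S)$, and put $P_n=P_{\{1,\dots,n\}}$ and $Q_n=I-P_n$. Put $\gamma(x)=\|x^{-1}\|^{-1}$, with $\gamma(x)=0$ if $x$ is not invertible. This function is $1$-Lipschitz. For $f:\N\to\N$ with $f(m)>m$, the operators of \emph{dispersion bounded by $f$} form the norm-closed linear space
\[
\Omega_f=\{A:\|Q_{f(m)}AP_m\|+\|Q_{f(m)}A^*P_m\|\to0\}.
\]
Let $g$ be continuous, strictly increasing and unbounded on $[0,\infty)$, with $0\le g(t)\leq t$. Then $\Omega_g$ denotes the bounded operators with $\gamma(A-z)\geq g(\dist(z,\spc(A)))$ for all $z$.

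\begin{theorem}[{\cite[Theorem 7.5, Proposition 6.15, \S10]{BCHNS}}]\label{thm:known}
\leavevmode
\begin{itemize}
\item[(i)] $\{\Xs,\B(l^2(\N))\}\in\Pi_3^A$, $\{\Xs,\Omega_g\}\in\Sigma_2^A$ and $\{\Xs,\Omega_f\}\in\Pi_2^A$. The last tower can be taken with $\Gamma_n(A)=\{z:\gamma(A-z)\leq1/n\}$.
\item[(ii)] $\Delta_k^G=\Sigma_k^G\cap\Pi_k^G$ for $k=1,2,3$.
\item[(iii)] No general tower of height two decides whether an infinite $0$-$1$ matrix has only finitely many columns with finitely many ones.
\end{itemize}
\end{theorem}

By (ii), a problem in $\Sigma_k^A\setminus\Delta_k^G$ or $\Pi_k^A\setminus\Delta_k^G$, $k\le3$, has been located exactly in the hierarchy.

\section{Main theorems on $C^*$-algebras}\label{sec:Cstar}

Let $\A\subset\B(l^2(\N))$ be a $C^*$-algebra containing $I$, and let $\A_1$ be its closed unit ball. Separable always means norm separable. Let $\pi_1,\pi_2,\dots$ list, up to equivalence and without repetition, the irreducible representations of $\A$ on finite-dimensional invariant subspaces of $l^2(\N)$. The list may be finite or empty.

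\begin{definition}
The algebra $\A$ is of \emph{type I} if the image of each irreducible representation contains the compact operators. We also consider two further conditions.
\begin{itemize}
\item[(S)] $\spc(\pi(A))$ is countable for every irreducible representation $\pi$ of $\A$ and every self-adjoint $A\in\A$.
\item[(E)] $\bigcup_k\spc(\pi_k(A))$ is dense in $\spc(A)$ for every $A\in\A$.
\end{itemize}
\end{definition}

Type I and (S) are properties of the abstract algebra, while (E) depends on its action on $l^2(\N)$.

\begin{theorem}[One limit]\label{thm:one}
\leavevmode
\begin{itemize}
\item[(i)] If $\A$ is not of type I, then $\{\Xr,\A_1\}\notin\Delta_2^G$. If $\A$ fails {\rm(S)}, then $\{\Xs,\A_1\}\notin\Delta_2^G$. Both statements hold even if $\Lambda$ consists of all bounded linear functionals on $\A$.
\item[(ii)] The spectrum is norm continuous on $\A$ if and only if $\A$ satisfies {\rm(S)}.
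\item[(iii)] Let $\A$ be separable. Then $\{\Xr,\A\}$ and $\{\Xs,\A\}$ are in $\Pi_2^A$. If $\A$ is of type I, then $\{\Xr,\A\}\in\Delta_2^A$. If $\A$ satisfies {\rm(S)}, then $\{\Xs,\A\}\in\Delta_2^A$.
\end{itemize}
\end{theorem}

\begin{remark}[Assumptions on $\Lambda$]\label{rem:const}
For (iii), fix a sequence of generators of $\A$ that includes $I$. Let $B_1,B_2,\dots$ be an effective enumeration of the $*$-polynomials in these generators with coefficients in $\mathbb Q+i\mathbb Q$. The only constants used are the entries and norms of the $B_k$. If these are uniformly computable, no constants are needed. The algorithm is not told how its input is expressed in the generators.
\end{remark}

\begin{theorem}[Error control]\label{thm:error}
For every $\A$, separable or not, the following hold.
\begin{itemize}
\item[(i)] If $\dim\A<\infty$, then $\{\Xs,\A_1\}\in\Delta_1^A$. Otherwise $\{\Xs,\A_1\}\notin\Pi_1^G$.
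\item[(ii)] If $\A$ satisfies {\rm(E)}, then $\{\Xs,\A_1\}\in\Sigma_1^A$. Otherwise $\{\Xs,\A_1\}\notin\Sigma_1^G$.
\end{itemize}
\end{theorem}

The two theorems show that (E) implies (S), and together they give the following.

\begin{corollary}[Separable algebras]\label{cor:four}
For separable $\A$, the problem $\{\Xs,\A_1\}$ lies in
\[
\begin{array}{ll}
\Delta_1^A&\text{if }\dim\A<\infty,\\[2pt]
\Sigma_1^A\setminus\Delta_1^G&\text{if }\dim\A=\infty\text{ and {\rm(E)} holds},\\[2pt]
\Delta_2^A\setminus(\Sigma_1^G\cup\Pi_1^G)\quad&\text{if {\rm(S)} holds and {\rm(E)} fails},\\[2pt]
\Pi_2^A\setminus\Delta_2^G&\text{if {\rm(S)} fails}.
\end{array}
\]
\end{corollary}

\section{Main theorems on von Neumann algebras and on dispersion}\label{sec:vN}

Let $\Nc$ be the weak closure of $\A$. Let $p_k$ be the projection onto the closed span of the invariant subspaces that carry a copy of $\pi_k$. The $p_k$ are orthogonal central projections of $\Nc$, and $\Nc p_k=\A p_k\cong M_{n_k}$ with $n_k=\dim\pi_k$. Put $p=\sum_kp_k$. Then
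\[
\Nc=\Nc p\oplus\Nc(I-p),\qquad \Nc p\cong\prod_kM_{n_k},
\]
and $\Nc(I-p)$ has no finite-dimensional direct summand. Define
\[
\mu=\sup_kn_k,\qquad\nu=\sup\{\dim\pi:\pi\text{ an irreducible representation of }\Nc(I-p)\}.
\]
Both lie in $\{0,1,\dots,\infty\}$, with $\sup\emptyset=0$.

\begin{theorem}[Von Neumann algebras]\label{thm:vN}
Let $\A=\Nc$ be a von Neumann algebra. The problem $\{\Xs,\Nc_1\}$ is in $\Delta_1^A$ if $\dim\Nc<\infty$. Otherwise it lies in the class given by the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
&\nu=0&0<\nu<\infty&\nu=\infty\\\hline
\mu<\infty&\ \Sigma_1^A\setminus\Delta_1^G\ &\Sigma_2^A\setminus\Delta_2^G&\ \Pi_3^A\setminus\Delta_3^G\\
\mu=\infty&\Pi_2^A\setminus\Delta_2^G&\ \Delta_3^A\setminus(\Sigma_2^G\cup\Pi_2^G)\ &\ \Pi_3^A\setminus\Delta_3^G
\end{array}
\]
\end{theorem}

Let $\A_1^{\rm sa}$ be the set of self-adjoint contractions in $\A$. Call $\A$ \emph{analytic} if $\A_1^{\rm sa}$, with the strong operator topology, is a continuous image of $\N^\N$. This holds whenever membership in $\A$ is a Borel condition on the matrix entries, because the self-adjoint contractions form a Polish space.

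The self-adjoint form of the algorithm in \cite[\S10.3]{BCHNS} is the \emph{method of uneven sections}. Given $f$, let $\zeta_m(t)\geq0$ be a rational approximation, to within $1/m$, of the smallest singular value of the $f(m)\times m$ matrix $P_{f(m)}(A-t)P_m$. For each $t\in m^{-1}\Z\cap[-m,m]$ with $\zeta_m(t)\leq1$, return a point of $\{t-\zeta_m(t),t+\zeta_m(t)\}$ at which $\zeta_m$ is least. If there is no such $t$, return $0$.

\begin{theorem}[Necessity of bounded dispersion]\label{thm:disp}
Suppose that $\A$ is separable, or weakly closed, or analytic and contains all bounded diagonal matrices. Then the following are equivalent.
\begin{itemize}
\item[(a)] $\{\Xs,\A_1^{\rm sa}\}\in\Delta_2^G$.
\item[(b)] $\A\subset\Omega_f$ for some $f$.
\item[(c)] For some $f$, the method of uneven sections converges to $\spc(A)$ for all self-adjoint $A\in\A$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem \ref{thm:one}}\label{sec:proofone}

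We use standard facts on operator algebras from \cite{Blackadar,Davidson}, and in particular these four.
\begin{itemize}
\item[(F1)] An element of a unital $C^*$-algebra is invertible if and only if it is invertible in every irreducible representation.
\item[(F2)] A closed ideal $\mathcal J\subset\B$ has a \emph{quasicentral} approximate unit $(\omega_\lambda)$ \cite{AP,Arv77}. Thus $0\leq\omega_\lambda\leq1$, and $\|\omega_\lambda b-b\omega_\lambda\|\to0$ and $\|(1-\omega_\lambda)b\|\to\|b+\mathcal J\|$ for every $b\in\B$.
\item[(F3)] A $C^*$-algebra fails to be of type I if and only if some $C^*$-subalgebra maps onto the CAR algebra $M_{2^\infty}=M_2\otimes M_2\otimes\cdots$ (Glimm \cite{Glimm}, Sakai \cite{Sakai}).
\item[(F4)] Self-adjoint operators on a separable Hilbert space that have the same essential spectrum are unitarily equivalent modulo compact operators (Weyl--von Neumann).
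\end{itemize}
Since $\Xs$ and $\Xr$ are positively homogeneous, we may replace the unit ball by any larger ball when proving lower bounds.

\subsection{Techniques for proving lower bounds}

The first lemma isolates the diagonal argument used in \cite{BCHNS}.

\begin{lemma}\label{lem:diag}
Let $\{\Xi,\Omega\}\in\Delta_2^G$. There are finite sets $F(y,k)\subset\Lambda$, for $y\in\Omega$ and $k\in\N$, with the following property. If $x,x_1,x_2,\ldots\in\Omega$, and $x$ agrees with $x_k$ on $F(x_k,k)$ for every $k$, then $\Xi(x_k)\to\Xi(x)$.
\end{lemma}

\begin{proof}
Choose $n(y,k)\geq k$ such that $\Gamma_{n(y,k)}(y)$ is within $1/k$ of $\Xi(y)$. Let $F(y,k)$ be the set read in this computation. For $n_k=n(x_k,k)$ we have $\Gamma_{n_k}(x_k)=\Gamma_{n_k}(x)\to\Xi(x)$.
\end{proof}

\begin{lemma}[Lifting along a segment]\label{lem:lift}
Let $\pi:\B\to\Cc$ be a surjective $*$-homomorphism of unital $C^*$-algebras, and let $(\omega_\lambda)$ be a quasicentral approximate unit of $\ker\pi$. Let $\mathcal X\subset\B\times\B$ be compact. Suppose that $x$ and $\pi(x+ty)$ are invertible for all $(x,y)\in\mathcal X$ and $t\in[0,1]$. Then, for all sufficiently large $\lambda$, the element $x+(1-\omega_\lambda)y$ is invertible for every $(x,y)\in\mathcal X$.
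\end{lemma}

\begin{proof}
Otherwise, along a subnet, there are $(x_\lambda,y_\lambda)\to(x,y)$ in $\mathcal X$ with $x_\lambda+(1-\omega_\lambda)y_\lambda$ not invertible. Consider the $C^*$-algebra of bounded nets in $\B$ modulo null nets. It contains $\B$ as the constant nets. The class $s$ of $(1-\omega_\lambda)$ is a positive contraction that commutes with $\B$ and annihilates $\ker\pi$. The element $x+sy$ is not invertible, since a net that represents an invertible element is eventually invertible.

By (F1), there is an irreducible representation $\rho$ of $C^*(\B,s)$ with $\rho(x+sy)$ not invertible. Since $s$ is central in this algebra, $\rho(s)$ is a scalar $t\in[0,1]$. Hence $\rho(x+ty)$ is not invertible. For $t=0$ this contradicts the invertibility of $x$. For $t>0$ the representation $\rho$ vanishes on $\ker\pi$, and we contradict the invertibility of $\pi(x+ty)$.
\end{proof}

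Put $\epsilon_k=2^{-k/2}$ for $k\geq1$. Then $\sum\epsilon_k^2=1$ and $1+2\sum\epsilon_k<6$.

\begin{proposition}\label{prop:adv}
Let $\B\subset\A$ be a $C^*$-subalgebra containing $I$, and let $\pi:\B\to\Cc$ be a surjective $*$-homomorphism. Let $K\subset\C$ be compact, and let $x_0\in\B$ be a contraction with $\spc(x_0)\cap K=\emptyset$. Let $W_1,W_2,\dots$ be infinite-dimensional real subspaces of $\Cc$ such that, for every $m$,
\begin{equation}\label{eq:finite}
\spc\big(\pi(x_0)+w_1+\dots+w_m\big)\cap K=\emptyset\quad\text{whenever }w_k\in W_k,\ \|w_k\|\leq\epsilon_k.
\end{equation}
Then there is a norm convergent sequence $x_k\to x$ in $\B\cap6\A_1$ with
\[
\spc(x_k)\cap K=\emptyset,\qquad\pi(x)=\pi(x_0)+\sum_{k=1}^\infty w_k,\qquad w_k\in W_k,\quad\|w_k\|=\epsilon_k.
\]
Suppose in addition that $\{\Xi,6\A_1\}\in\Delta_2^G$, where $\Lambda$ consists of bounded linear functionals. Then the sequence can be chosen so that $\Xi(x_k)\to\Xi(x)$.
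\end{proposition}

\begin{proof}
Suppose that $x_0,\dots,x_{k-1}$ have been chosen, with spectra disjoint from $K$ and with $\pi(x_j-x_{j-1})=w_j$. Let $F=\bigcup_{1\leq j<k}F(x_j,j)$, with the sets of Lemma \ref{lem:diag}. If no $\Xi$ is given, let $F=\emptyset$. Choose a subspace $W\subset W_k$ of real dimension $2|F|+1$, and a real-linear map $L:W\to\B$ with $\pi(Lw)=w$.

By \eqref{eq:finite}, Lemma \ref{lem:lift} applies to
\[
\mathcal X=\{(x_{k-1}-z,Lw):z\in K,\ w\in W,\ \|w\|=\epsilon_k\}.
\]
Using also (F2) and the compactness of the sphere, we find one index $\lambda$ such that
\[
\spc\big(x_{k-1}+(1-\omega_\lambda)Lw\big)\cap K=\emptyset,\qquad\|(1-\omega_\lambda)Lw\|\leq2\epsilon_k
\]
for \emph{all} $w\in W$ of norm $\epsilon_k$. The conditions $\varphi((1-\omega_\lambda)Lw)=0$ for $\varphi\in F$ are $2|F|$ homogeneous real-linear equations. They therefore have a solution $w_k\in W$ of norm $\epsilon_k$. Put $x_k=x_{k-1}+(1-\omega_\lambda)Lw_k$.

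The sequence stays in $6\A_1$ and converges in norm to some $x$. Every increment after $x_j$ is annihilated by $F(x_j,j)$, and hence so is $x-x_j$. Lemma \ref{lem:diag} gives the last assertion.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:one}(i) and of necessity in (ii)]
{\bf Step I: $\A$ is not of type I.} By (F3), a subalgebra $\B$ maps onto $\Cc=M_{2^\infty}\otimes M_{2^\infty}\cong M_{2^\infty}$. We may assume that $I\in\B$, by adjoining it and sending it to the unit of $\Cc$.

Let $E_{st}$, for $s,t\in\{0,1\}$, be the matrix units of $M_2$. In the first factor of $\Cc$ put
\[
v_k=E_{01}^{\otimes(k-1)}\otimes E_{10}.
\]
Fix $m$, and let $q_0,\dots,q_{2^m-1}$ be the minimal diagonal projections of $M_2^{\otimes m}$. We index them by binary expansion, with the least significant digit first. Let $j<2^m-1$ have its first zero digit in position $k$. Then $v_kq_j$ is a partial isometry from $q_j$ onto $q_{j+1}$, and $v_lq_j=0$ for all $l\neq k$. Each $k\leq m$ occurs for exactly $2^{m-k}$ values of $j$. Also, $v_kq_{2^m-1}=0$ for $k\leq m$.

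The second factor of $\Cc$ contains the anticommuting self-adjoint unitaries
\[
\sigma_i=(E_{00}-E_{11})^{\otimes(i-1)}\otimes(E_{01}+E_{10}),\qquad i\geq1.
\]
For real $t_i$ we have $(\sum t_i\sigma_i)^2=\sum t_i^2$, so each real combination is a multiple of a unitary. Put
\[
W_k=v_k\otimes\operatorname{span}_{\mathbb R}\{\sigma_1,\sigma_2,\dots\},\qquad x_0=0,\qquad K=\{z:\tfrac14\leq|z|\leq6\}.
\]
A sum $w_1+\dots+w_m$ with $w_k\in W_k$ is strictly triangular with respect to the $q_j$, and so is nilpotent. Thus \eqref{eq:finite} holds. Let $x_k\to x$ be given by Proposition \ref{prop:adv}. Then $r(x_k)<1/4$.

On the other hand, $\pi(x)=\sum_k\epsilon_kv_k\otimes u_k$ with unitaries $u_k$. Following $q_0$ through $2^m-1$ steps gives
\[
\|\pi(x)^{2^m-1}\|\geq\prod_{k\leq m}\epsilon_k^{2^{m-k}}\geq2^{-2^m},
\]
because $\sum_kk2^{-k}=2$. Hence $r(x)\geq r(\pi(x))\geq1/2$. So neither $\Xr$ nor $\Xs$ is continuous along any sequence that the proposition provides. By its last assertion, neither problem is in $\Delta_2^G$.

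{\bf Step II: $\A$ is of type I and fails (S).} There are an irreducible representation $\pi$ and a self-adjoint $h\in\A$ such that $\spc(\pi(h))$ is uncountable. This spectrum contains a Cantor set, so a continuous function maps it onto $[0,2\pi]$. By functional calculus we may assume that $\spc(\pi(h))=[0,2\pi]$.

Choose a separable reducing subspace on which $\pi(h)$ has the same spectrum. The algebra $\Cc=\pi(\A)$ contains the compact operators. By (F4), we may therefore change $h$ so that, on this subspace, $\pi(h)$ is unitarily equivalent to multiplication by the variable on $L^2([0,2\pi];l^2(\N))$. Put $x_0=e^{ih}$ and $U=\pi(x_0)$. The constant functions form an infinite-dimensional subspace whose projection $P$ satisfies $PU^nP=0$ for $n\neq0$. In particular,
\begin{equation}\label{eq:wander}
P(1-zU^*)^{-1}P=P\qquad(|z|<1).
\end{equation}

Choose orthonormal vectors $\xi_0$ and $\xi_{k,i}$, for $k,i\geq1$, in the range of $P$. For $\xi\perp\xi_0$ in this range, put
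\[
\kappa(\xi)=\langle\,\cdot\,,\xi_0\rangle\xi+\langle\,\cdot\,,\xi\rangle\xi_0\in\Cc.
\]
This self-adjoint operator depends real-linearly on $\xi$ and has spectrum $\{0,\pm\|\xi\|\}$. Write $\kappa=\kappa(\xi)=P\kappa P$. For $|z|<1$,
\[
U(1-\kappa)-z=U(1-zU^*)\big(1-(1-zU^*)^{-1}P\kappa P\big).
\]
Recall that $1-ab$ is invertible if and only if $1-ba$ is. By \eqref{eq:wander}, the last factor is therefore invertible if and only if $1-\kappa$ is. Hence
\begin{equation}\label{eq:switch}
z\in\spc\big(U-U\kappa(\xi)\big)\iff\|\xi\|=1\qquad(|z|<1).
\end{equation}

Take $\B=\A$, $K=\{z:|z|\leq1/2\}$ and
\[
W_k=\{-U\kappa(\xi):\xi\in\operatorname{span}_{\mathbb R}\{\xi_{k,1},\xi_{k,2},\dots\}\}.
\]
The sums in \eqref{eq:finite} have the form $U-U\kappa(\xi)$ with $\|\xi\|^2\leq\sum_{k\leq m}\epsilon_k^2<1$. So \eqref{eq:finite} follows from \eqref{eq:switch}. The limit $x$ in Proposition \ref{prop:adv} has $\pi(x)=U-U\kappa(\xi)$ with $\|\xi\|=1$. Thus $0\in\spc(\pi(x))\subset\spc(x)$, although $\spc(x_k)\cap K=\emptyset$ for every $k$. As in Step I, the spectrum is discontinuous and the problem is not in $\Delta_2^G$.
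\end{proof}

\subsection{The upper bounds}

The next lemma belongs to the known theory of scattered algebras; compare \cite{ST}. We include a proof.

\begin{lemma}\label{lem:count}
If every self-adjoint element of a unital $C^*$-algebra $\Cc$ has countable spectrum, then so does every element.
\end{lemma}

\begin{proof}
Suppose that $\spc(x)$ is uncountable. We may assume that $\Cc=C^*(1,x)$. Let $G$ be the unbounded component of $\C\setminus\spc(x)$. A countable set cannot disconnect the plane, so $\partial G$ is uncountable and contains a non-empty perfect set $Z$.

An element that is invertible modulo the closed union of a chain of ideals is invertible modulo one of them. By Zorn's lemma there is thus a closed ideal $\mathcal I$ that is maximal subject to $Z\subset\spc(x+\mathcal I)$. Put $\mathcal D=\Cc/\mathcal I$.

A maximal abelian $*$-subalgebra of $\mathcal D$ is $C(X)$ with $X$ compact and metrisable. No continuous function maps $X$ onto an interval, so $X$ is countable and has an isolated point. This gives a projection $e\neq0$ with $e\mathcal De=\C e$. The ideal $\mathcal E$ generated by $e$ is isomorphic to the compact operators on a Hilbert space $H$, and $\mathcal D$ embeds in $\B(H)\oplus\mathcal D/\mathcal E$.

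By maximality, there is $z_0\in Z$ such that $x-z$ is invertible in $\mathcal D/\mathcal E$ for all $z$ in a disc around $z_0$. On this disc the image of $x-z$ in $\B(H)$ is Fredholm, and it is invertible at the points of $G$. By the analytic Fredholm theorem, $z_0$ is isolated in $\spc(x+\mathcal I)$. This is impossible because $Z$ is perfect.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:one}(ii) and of (iii)]
{\bf Step I: Continuity.} We follow \cite{Newburgh,ST}. The spectrum is always upper semicontinuous. Assume (S), let $A_n\to A$, and let $O$ be an open set that meets $\spc(A)$. By (F1), $O$ meets $\spc(\pi(A))$ for some irreducible $\pi$. This compact set is countable by Lemma \ref{lem:count}, so $O$ contains one of its isolated points. By continuity of the Riesz projection, $O$ meets $\spc(\pi(A_n))\subset\spc(A_n)$ for all large $n$. This proves (ii).

We also use the theorem of \cite{ST} that the spectral radius is norm continuous on every type I algebra; see \cite[Theorem A]{Shulman}.

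{\bf Step II: Recovering the operator in norm.} Let $\A$ be separable, and let $B_k$ be as in Remark \ref{rem:const}. From the entries of $A\in\A$ we select polynomials $A_n$ with $\|A_n-A\|\to0$. The selection is a form of identification by enumeration \cite{Gold}.

From the norms of the finite sections of $A-B_k$, compute rationals $d_n(k)$ that increase to $\|A-B_k\|$ as $n\to\infty$. Let $k_j(n)$ be the least $k$ with $d_n(k)\leq2^{-j}$. It exists by density. For large $n$ it equals the least $k=k_j$ with $\|A-B_k\|\leq2^{-j}$.

Call $J\leq n$ \emph{consistent} if, for each $i\leq J$, the computed value of $\|B_{k_i(n)}-B_{k_J(n)}\|$, taken to accuracy $2^{-i}$, is at most $3\cdot2^{-i}$. The index $J=1$ is consistent. Let $A_n=B_{k_J(n)}$ for the largest consistent $J$.

Fix $j$. For large $n$ we have $k_i(n)=k_i$ for all $i\leq j$, and then $j$ is consistent. Thus $J\geq j$, and the test with $i=j$ gives $\|A_n-A\|\leq4\cdot2^{-j}+2^{-j}$. Hence $A_n\to A$.

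{\bf Step III: The one-limit algorithm.} For $c\geq\|x\|^2$ we have
\[
\gamma(x)^2=c-\max\{\|c-x^*x\|,\|c-xx^*\|\}.
\]
So the constants determine $\gamma(A_n-z)$ to any accuracy, for rational $z$. Let $\Gamma_n(A)$ consist of those $z\in n^{-1}(\Z+i\Z)$ for which the value computed to accuracy $1/n$ is at most $2/n$. Only points with $|z|\leq\|A_n\|+3$ need to be tested.

Each $z\in\Gamma_n(A)$ has $\gamma(A-z)\leq3/n+\|A-A_n\|$. By compactness,
\[
\max_{z\in\Gamma_n(A)}\dist(z,\spc(A))\to0.
\]
Conversely, every point of $\spc(A_n)$ is within $1/n$ of $\Gamma_n(A)$. By Step I, $\Gamma_n(A)\to\spc(A)$ under (S), and $\max\{|z|:z\in\Gamma_n(A)\}\to r(A)$ if $\A$ is of type I.

{\bf Step IV: Two limits.} Choose an increasing $f$ with $\|Q_{f(m)}B_kP_m\|<1/m$ for all $k\leq m$. It can be computed from the constants, because
\[
\|Q_nB_ke_j\|^2=\langle B_k^*B_ke_j,e_j\rangle-\sum_{i\leq n}|\langle B_ke_j,e_i\rangle|^2.
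\]
The set $\{B_k\}$ is closed under adjoints and dense in $\A$, so $\A\subset\Omega_f$. Theorem \ref{thm:known}(i) gives a $\Pi_2^A$ tower for the spectrum. The largest modulus of its output gives one for the spectral radius.
\end{proof}

\section{Proof of Theorem \ref{thm:error}}

We use the notation of \S\ref{sec:vN} and put $\bar p_m=p_1+\dots+p_m$, omitting terms that do not exist. For a finite sum $q$ of distinct $p_k$, let $\mathcal J(q)=\{A\in\A:Aq=0\}$.

The weak closure of $\mathcal J(q)$ is $\Nc(I-q')$ for a central projection $q'\geq q$. The algebra $\A q'$ is a quotient of $\A q=\Nc q$ and is weakly dense in $\Nc q'$. Comparing dimensions gives $q'=q$. In particular, approximate units of $\mathcal J(q)$ converge strongly to $I-q$.

The next lemma rests on arguments of Dye \cite{Dye} and Halmos \cite{Halmos}.

\begin{lemma}\label{lem:unit}
Let $c\in\Nc(I-p)$ be a contraction, and let $m\in\N$. Then $p+c$ is in the weak closure of the unitaries $u\in\A$ with $u\bar p_m=\bar p_m$.
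\end{lemma}

\begin{proof}
We first approximate $c$ by unitaries of $\Nc(I-p)$, treating its finite and properly infinite parts separately.

The finite part has no minimal projections. There $c=v|c|$ with $v$ unitary, and $|c|$ lies in a maximal abelian subalgebra isomorphic to $L^\infty[0,1]$. If $r_n$ are the Rademacher functions, the unitaries $v(|c|+ir_n(1-|c|^2)^{1/2})$ converge weakly to $c$.

In the properly infinite part, choose projections $q_n\uparrow1$ with $q_n$ equivalent to $1-q_n$. The $2\times2$ unitary dilation of $q_ncq_n$ is a unitary $v_n$ in this part with $q_nv_nq_n=q_ncq_n$. So $v_n\to c$ weakly.

Finally, let $v$ be a unitary of $\Nc(I-p)$. Then $p+v=e^{ih}$ for a self-adjoint $h\in\Nc(I-p)$. By Kaplansky's density theorem, $h$ is the strong limit of a bounded net of self-adjoint $h_\lambda\in\mathcal J(\bar p_m)$. The unitaries $e^{ih_\lambda}$ have the required form and converge strongly to $p+v$.
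\end{proof}

\begin{proposition}\label{prop:hide}
Let $a\in\A_1$ and $D=\{z:|z|\leq\varrho\}$, where $0<\varrho\leq1$. Suppose that $\spc(\pi_k(a))\cap D=\emptyset$ for all $k$. For every finite set $F$ of entries there is $a'\in15\A_1$ that agrees with $a$ on $F$ and satisfies $\spc(a')\cap D=\emptyset$.
\end{proposition}

\begin{proof}
We may assume that $F$ contains the entry $(1,1)$. Let $\Phi:\Nc\to\C^F$ list the entries in $F$. Put $V=\Phi(\A)\neq0$, and fix a linear map $R:V\to\A$ with $\Phi R=\mathrm{id}_V$. Since $\bar p_m\to p$ strongly,
\[
\theta_m:=\sup\{|\Phi(x(p-\bar p_m))|:x\in\Nc_1\}\to0.
\]
Fix $l$ with $\theta_l\|R\|\leq1/4$.

{\bf Step I: Paths in the matrix summands.} Put $\pi_k(a)$ in upper triangular form by a unitary change of basis. Write its diagonal entries as $t_je^{i\vartheta_j}$, with $t_j>\varrho$ and $|\vartheta_j|\leq\pi$. Consider the polygonal path with vertices
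\[
2I,\qquad2\diag(e^{i\vartheta_j/2}),\qquad2\diag(e^{i\vartheta_j}),\qquad\pi_k(a).
\]
On the first two segments the eigenvalues have modulus at least $\sqrt2$. On the third they have modulus greater than $\varrho$. So all spectra along the path avoid $D$.

Choose $\eta\in(0,1/2]$ such that, for $k\leq l$, this remains true after any perturbation of norm at most $\eta$. Put $\delta=\eta/(6\|R\|)$, and fix $m\geq l$ with $15\theta_m\leq\delta$.

{\bf Step II: Room for an exact correction.} Let $\omega$ run through an approximate unit of $\mathcal J(\bar p_m-\bar p_l)$, and put $R'v=(Rv)\omega$. Then
\[
\Phi(R'v)\to v-\Phi\big((Rv)(\bar p_m-\bar p_l)\big).
\]
By the choice of $l$, we can fix $\omega$ so that $\|\Phi R'-\mathrm{id}_V\|\leq1/2$. Let
\[
Y=\{R'v:v\in V,\ |v|\leq6\delta\}.
\]
This set is compact. Its elements have norm at most $\eta$ and are annihilated by $\pi_k$ for $l<k\leq m$. Moreover, $\Phi(Y)$ contains every vector of $V$ of norm at most $3\delta$.

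{\bf Step III: Lifting the paths.} Apply Lemma \ref{lem:unit} to $c=a(I-p)/2$. It gives a unitary $u\in\A$ with
\[
u\bar p_m=\bar p_m,\qquad|\Phi((2u-a)(I-p))|\leq\delta.
\]
Put $b_0=2u$. Then $b_0+y-z$ is invertible for all $y\in Y$ and $z\in D$. If $p=0$, put $b=b_0$.

Otherwise, the paths with $k\leq m$ together form a path with three segments in the quotient $\A\bar p_m$, starting at $b_0\bar p_m$. Lift its three increments to $y_1,y_2,y_3\in\A$, each of norm at most $4$. For $i=1,2,3$ in turn, apply Lemma \ref{lem:lift} to the map $x\mapsto x\bar p_m$ and the set
\[
\{(b_{i-1}+y-z,\,y_i):y\in Y,\ z\in D\}.
\]
Steps I and II verify the hypothesis in the quotient. We obtain $b_i=b_{i-1}+(1-\omega_{\lambda_i})y_i$ with $\spc(b_i+y)\cap D=\emptyset$ for all $y\in Y$. Put $b=b_3$. Since $(1-\omega_\lambda)(I-p)\to0$ strongly, we can take the $\lambda_i$ so large that $|\Phi((b-b_0)(I-p))|\leq\delta$.

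In both cases $\|b\|\leq14$ and $b\bar p_m=a\bar p_m$. Splitting $b-a$ along $\bar p_m$, $p-\bar p_m$ and $I-p$ gives
\[
|\Phi(b-a)|\leq15\theta_m+2\delta\leq3\delta.
\]
By Step II, some $y\in Y$ has $\Phi(y)=\Phi(a-b)$. Take $a'=b+y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
{\bf Step I: Upper bounds.} As constants, take the coordinates of an orthonormal basis of one invariant subspace carrying each $\pi_k$. Since $\|A\|\leq1$, truncating these unit vectors yields the matrix $\pi_k(A)$ to any accuracy. Its eigenvalues can then be computed to any accuracy. Let $\Gamma_n(A)$ be within $2^{-n}$ of $\bigcup_{k\leq n}\spc(\pi_k(A))$. Under (E), this is a $\Sigma_1^A$ tower. If $\dim\A<\infty$, the list of the $\pi_k$ is finite and $p=I$. Using the whole list gives a $\Delta_1^A$ tower.

{\bf Step II: Lower bounds.} Let $\dim\A=\infty$, and let $\Gamma_n$ be a $\Pi_1^G$ tower. Choose $n\geq2$ with $\Gamma_n(0)\subset\{z:|z|\leq1/4\}$. Some self-adjoint $A\in\A$ of norm one vanishes on $\Lambda_{\Gamma_n}(0)$. Then $\Gamma_n(A)=\Gamma_n(0)$, which forces $r(A)\leq1/2$. This is false.

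Now let (E) fail. After a translation and a scaling, there are $a$ and $\varrho$ as in Proposition \ref{prop:hide} with $0\in\spc(a)$. Let $\Gamma_n$ be a $\Sigma_1^G$ tower on $15\A_1$. Choose $n$ with $2^{-n}<\varrho/2$ and $\dist(0,\Gamma_n(a))<\varrho/2$. Apply the proposition to $F=\Lambda_{\Gamma_n}(a)$. Then $\Gamma_n(a')=\Gamma_n(a)$, so $\dist(0,\spc(a'))<\varrho$. This contradicts the choice of $a'$.
\end{proof}

\section{Proof of Theorem \ref{thm:vN}}

\begin{lemma}\label{lem:struct}
If $\nu>0$, then $\Nc$ contains a weakly closed copy of $L^\infty[0,1]$. If $\nu=\infty$, it contains a weakly closed copy of $\prod_{j\geq1}M_j(L^\infty[0,1])$. These copies need not contain $I$.
\end{lemma}

\begin{proof}
Use the type decomposition of $\Nc(I-p)$. A non-zero properly infinite summand contains a copy of $\B(l^2(\N))$, and hence the product.

In a non-zero summand of type II$_1$, choose orthogonal non-zero projections $q_j$. Divide $q_j$ into $j$ equivalent parts, and take a maximal abelian subalgebra in the corner of one part. This subalgebra is isomorphic to $L^\infty[0,1]$, so we again obtain the product.

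If neither summand occurs, then $\Nc(I-p)\cong\prod_nM_n(\mathcal Z_n)$, where each $\mathcal Z_n$ is abelian without minimal projections. So $\mathcal Z_n$ is zero or isomorphic to $L^\infty[0,1]$. Here $\nu=\sup\{n:\mathcal Z_n\neq0\}$, and both assertions follow by taking corners.
\end{proof}

Partition $[0,1]$ into sets $X_1,X_2,\dots$ of positive measure. A \emph{sign on $X_k$} is a measurable function with values $\pm1$ on $X_k$ and $0$ elsewhere. On a weakly closed copy of $L^\infty[0,1]$, each matrix entry is integration against an $L^1$ function. Given finitely many $L^1$ functions, Lyapunov's convexity theorem provides a subset of $X_k$ that carries exactly half of each of their integrals over $X_k$. Hence some sign on $X_k$ is annihilated by all of them.

\begin{proof}[Proof of Theorem \ref{thm:vN}]
Theorem \ref{thm:error}(i) covers the finite-dimensional case and excludes $\Delta_1^G$ in all others. Theorem \ref{thm:known}(i) gives $\Pi_3^A$ in every case.

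{\bf Step I: Upper bounds.} Let $T$ be an $n\times n$ contraction with $n\leq N$, and put $t=\dist(z,\spc(T))$. Then $\|T-z\|\leq2+t$, and so
\begin{equation}\label{eq:det}
\gamma(T-z)\geq\frac{|\det(T-z)|}{(2+t)^{n-1}}\geq g(t):=\frac{t^N}{(2+t)^{N-1}}.
\end{equation}
Suppose that $\mu,\nu<\infty$. All irreducible representations of $\Nc$ then have dimension at most $N=\max\{\mu,\nu\}$. Applying \eqref{eq:det} in each of them gives $\Nc_1\subset\Omega_g$, and hence $\Sigma_2^A$. If also $\nu=0$, then \eqref{eq:det} for the matrices $\pi_k(A)$ gives (E), and hence $\Sigma_1^A$.

Suppose that $\nu=0$, with $\mu$ arbitrary. The ball $\Nc_1$ is a product of finite-dimensional balls and is compact in the strong operator topology. So $\{AP_m:A\in\Nc_1\}$ is norm compact. We can therefore choose $f(m)$ with $\|Q_{f(m)}AP_m\|\leq1/m$ for all $A\in\Nc_1$. Thus $\Nc\subset\Omega_f$, which gives $\Pi_2^A$.

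Suppose that $\mu=\infty$ and $0<\nu<\infty$. Take as constants orthonormal bases of the ranges of $p$ and $I-p$. In these bases, the entries of the two restrictions of $A\in\Nc_1$ can be computed to any accuracy. By the preceding cases, each restriction has a tower of height two. The union of their outputs gives $\Delta_3^A$.

{\bf Step II: If $\mu=\infty$, the problem is not in $\Delta_2^G$.} The algebra $\Nc$ contains a copy of $\prod_jM_{2^j}$. Regard $M_{2^j}$ as a subalgebra of $M_{2^\infty}$. The convergent sequences in the product form a $C^*$-subalgebra that maps onto $M_{2^\infty}$. Step I of the proof of Theorem \ref{thm:one}(i) now applies.

{\bf Step III: If $\nu>0$, then $\{\Xs,\Nc_1^{\rm sa}\}\notin\Delta_2^G$.} Suppose otherwise, and let $e$ be the unit of the copy of $L^\infty[0,1]$. Define
\[
x_k=(I-e)+r_1+\dots+r_k,
\]
where $r_k$ is a sign on $X_k$ annihilated by $\bigcup_{j<k}F(x_j,j)$. The strong limit $x$ is a self-adjoint unitary that agrees with $x_k$ on $F(x_k,k)$. But $0\in\spc(x_k)$ for all $k$, contrary to Lemma \ref{lem:diag}.

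{\bf Step IV: The case $\mu=\infty$, $0<\nu<\infty$.} By Steps I--III, the problem for the subalgebra $\Nc p\oplus\C(I-p)$ is in $\Pi_2^G\setminus\Delta_2^G$. The problem for $\C p\oplus\Nc(I-p)$ is in $\Sigma_2^G\setminus\Delta_2^G$. By Theorem \ref{thm:known}(ii), the first is not in $\Sigma_2^G$ and the second is not in $\Pi_2^G$. So the problem for $\Nc$ is in neither class.

{\bf Step V: If $\nu=\infty$, the problem is not in $\Delta_3^G$.} We work in the copy of $\prod_jM_j(L^\infty[0,1])$. Let $E^j_{st}$ be the matrix units of the $j$th factor, and let $N_j=\sum_{s<j}E^j_{s+1,s}$. Enumerate the entry functionals as $\varphi_1,\varphi_2,\dots$. For all $j,n,k$, choose a sign $r_{j,n,k}$ on $X_k$ with
\[
\varphi_i(r_{j,n,k}E^j_{1j})=0\qquad(i\leq j+n).
\]
Let $\alpha=(\alpha_{nj})$ be a $0$-$1$ matrix. If the ones of column $j$ lie in rows $n_1<n_2<\cdots$, put $w_j=\sum_kr_{j,n_k,k}$. Define the contraction
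\[
A(\alpha)=\bigoplus_j\big(N_j+w_jE^j_{1j}\big)\in\Nc.
\]
All sums converge strongly. So $\varphi_i(A(\alpha))$ depends only on the finitely many $\alpha_{nj}$ with $j+n<i$.

Where $w_j=\pm1$, the $j$th block is unitary. Where $w_j=0$, it is the Jordan block $N_j$. The second case occurs on a set of positive measure exactly when column $j$ has finitely many ones. If there are only finitely many such columns, then $\spc(A(\alpha))\subset\{0\}\cup\{z:|z|=1\}$. If there are infinitely many, then $1/2\in\spc(A(\alpha))$, because $\gamma(N_j-1/2)\leq2^{-j}$.

Suppose that $\Gamma_{m,n}$ is a tower of height two, and put $\tau_{m,n}=\dist(1/2,\Gamma_{m,n}(A(\alpha)))$. We convert it to a decision procedure as in \cite[\S10.3]{BCHNS}. Take the last $l\leq n$ with $\tau_{m,l}\notin(1/8,3/8)$. Answer \emph{Yes} if it exists and $\tau_{m,l}\geq3/8$, and \emph{No} otherwise. For fixed $m$ the answer stabilises, since $\tau_{m,n}$ converges. For large $m$, the stable answer is \emph{Yes} exactly when only finitely many columns have finitely many ones. This contradicts Theorem \ref{thm:known}(iii).
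\end{proof}

\section{Proof of Theorem \ref{thm:disp}}

\begin{proof}
{\bf Step I: (b) $\Rightarrow$ (c) $\Rightarrow$ (a).} Let $A\in\Omega_f$ be self-adjoint. The smallest singular value of $(A-t)P_m$ decreases to $\dist(t,\spc(A))$. By Dini's theorem and the definition of $\Omega_f$, the function $\zeta_m$ differs from this distance by at most some $\delta_m\to0$ for $|t|\leq\|A\|+3$.

Since $\zeta_m(t)\geq|t|-\|A\|-1$, only grid points with $|t|\leq\|A\|+2$ contribute. One of the points $t\pm\dist(t,\spc(A))$ lies in the spectrum. Hence the point returned for $t$ is within $3\delta_m$ of the spectrum. Conversely, for large $m$ every spectral point is within $2/m+\delta_m$ of a returned point. This proves (c), and (a) follows at once.

It remains to prove (a) $\Rightarrow$ (b). For separable $\A$, (b) was proved at the end of \S\ref{sec:proofone}. For weakly closed $\A$, use Steps I and III of the proof of Theorem \ref{thm:vN}. So let $\A$ be analytic and contain the diagonal matrices. Suppose that (b) fails and that (a) holds. Take the sets $F(\cdot,k)$ of Lemma \ref{lem:diag} for $2\A_1^{\rm sa}$.

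{\bf Step II: A set on which the dispersion is nowhere bounded.} We use the standard reduction for $\sigma$-ideals on analytic sets; compare \cite{Kechris}. Call $S\subset\A_1^{\rm sa}$ \emph{$\delta$-tame} if there is $f$ such that each $A\in S$ satisfies $\|Q_{f(m)}AP_m\|\leq4\delta$ for all but finitely many $m$.

Functions $f_1,f_2,\dots$ are each eventually dominated by $f(m)=\max_{i\leq m}f_i(m)$. So countable unions of $\delta$-tame sets are $\delta$-tame. For the same reason, (b) would hold if $\A_1^{\rm sa}$ were $\delta$-tame for every $\delta>0$. Fix $\delta\in(0,1)$ for which it is not.

Let $\Psi:\N^\N\to\A_1^{\rm sa}$ be strongly continuous and onto. Remove from $\N^\N$ all basic open sets with $\delta$-tame image. What remains is a non-empty closed set $Z$, and no non-empty relatively open $O\subset Z$ has a $\delta$-tame image. Hence, for each such $O$ and all sufficiently large $m$,
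\begin{equation}\label{eq:wild}
\text{for every $n$ there is $A\in\Psi(O)$ with }\|Q_nAP_m\|>4\delta.
\end{equation}

{\bf Step III: The construction.} Put $\psi(t)=\max\{0,1-t/\delta^2\}$ and $\eta_k=2^{-k}\delta^2/8$. We construct finite intervals $I_1<J_1<I_2<J_2<\cdots$ in $\N$, integers $s_k$ with $J_k\leq s_k<I_{k+1}$, and non-empty relatively open sets $O_k\subset Z$. We also construct contractions
\[
D_k=P_{I_k}D_kP_{I_k}\geq0,\qquad T_k=P_{J_k}T_kP_{I_k}
\]
in $\A$. Start with $s_0=0$, $P_0=0$ and $O_0=Z$.

At stage $k$, fix $A'\in\Psi(O_{k-1})$. By continuity, there is a non-empty open $O\subset O_{k-1}$ with $\|(A-A')P_{s_{k-1}}\|\leq\delta$ for all $A\in\Psi(O)$. Then $\|Q_nAP_{s_{k-1}}\|\leq2\delta$ on $\Psi(O)$ for all large $n$.

Take $m>s_{k-1}$ as in \eqref{eq:wild}, and put $I_k=(s_{k-1},m]$. For every large $n\geq m$ there are then $A^{(n)}\in\Psi(O)$ and a finite interval $J^{(n)}>n$ such that
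\[
T^{(n)}=P_{J^{(n)}}A^{(n)}P_{I_k}\quad\text{satisfies}\quad\|T^{(n)}\|>2\delta.
\]
Along a subsequence, $T^{(n)*}T^{(n)}$ converges to some $S_k$ in the finite-dimensional algebra $P_{I_k}\A P_{I_k}\subset\A$. Put $D_k=P_{I_k}\psi(S_k)$. Since $\|S_k\|\geq4\delta^2$, this operator has a non-zero null vector in $l^2(I_k)$. Therefore
\[
H_k=\sum_{l\leq k}D_l+\sum_{l<k}(T_l+T_l^*)-(I-P_{I_1\cup\dots\cup I_k})\in2\A_1^{\rm sa}
\]
has $0$ in its spectrum.

Now choose $n$ in the subsequence that exceeds all row and column indices in $F(H_k,k)$ and satisfies
\begin{equation}\label{eq:close}
\|D_k-P_{I_k}\psi(T^{(n)*}T^{(n)})\|\leq\eta_k.
\end{equation}
Put $A_k=A^{(n)}$, $J_k=J^{(n)}$ and $T_k=T^{(n)}$. Choose $s_k\geq\max J_k$ and a non-empty open $O_k$, of diameter at most $2^{-k}$ and with closure in $O_{k-1}$, such that
\begin{equation}\label{eq:freeze}
\|Q_{s_k}A_kP_{\max J_k}\|\leq\eta_k,\qquad\|(A-A_k)P_{\max J_k}\|\leq\eta_k\quad(A\in\Psi(O_k)).
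\end{equation}

{\bf Step IV: The limit belongs to $\A$.} By completeness, the $O_k$ have a common point. Let $A$ be its image under $\Psi$. Put $\mathbf I=\bigcup I_k$, $\mathbf J=\bigcup J_k$ and $T=\sum_kT_k$. The sum converges strongly, and $\|T\|\leq1$. Comparing blocks gives
\[
P_{\mathbf J}AP_{\mathbf I}-T=\sum_k\Big(P_{J_k}(A-A_k)P_{I_k}+P_{\mathbf J}Q_{s_k}AP_{I_k}+P_{J_k}AQ_{s_k}P_{\mathbf I}\Big).
\]
The $k$th term belongs to $\A$. By \eqref{eq:freeze} and self-adjointness, it has norm at most $5\eta_k$. Hence $T\in\A$. With respect to $l^2(\mathbf I)\oplus l^2(\N\setminus\mathbf I)$, put
\[
H'=\begin{pmatrix}\psi(T^*T)&T^*\\T&-1\end{pmatrix},\qquad H=\begin{pmatrix}\sum_kD_k&T^*\\T&-1\end{pmatrix}.
\]
Then $H'\in\A$. Since $T^*T=\sum_kT_k^*T_k$, \eqref{eq:close} shows that $H-H'$ is a norm convergent sum in $\A$, of norm at most $\delta^2/8$. So $H\in2\A_1^{\rm sa}$.

{\bf Step V: The contradiction.} We have
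\[
H'=\begin{pmatrix}1&-T^*\\0&1\end{pmatrix}\begin{pmatrix}\psi(T^*T)+T^*T&0\\0&-1\end{pmatrix}\begin{pmatrix}1&0\\-T&1\end{pmatrix},
\]
and $\psi(t)+t\geq\delta^2$ for $t\geq0$. Thus $\gamma(H')\geq\delta^2/4$, and $H$ is invertible. Every non-zero entry of $H-H_k$ has a row or column index at least $\min J_k$. So $H$ agrees with $H_k$ on $F(H_k,k)$, and Lemma \ref{lem:diag} gives $\spc(H_k)\to\spc(H)$. This is impossible, since $0\in\spc(H_k)$ for all $k$.
\end{proof}

\section{Examples}

\subsection{Quasi-periodic operators}
The irrational rotation algebra, which contains the almost Mathieu operators of a given frequency, is separable, simple, unital and infinite-dimensional. No such algebra is of type I. So its spectra and spectral radii both need exactly two limits, in every unital representation on $l^2(\N)$. By Theorem \ref{thm:disp} and \S\ref{sec:proofone}, one limit suffices for its self-adjoint elements.

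\subsection{Toeplitz operators}
The algebra generated by the unilateral shift $S$ is of type I. It fails (S), because it acts irreducibly and $\spc(S+S^*)=[-2,2]$. Thus, for compact perturbations of Toeplitz operators with continuous symbols, the spectral radius needs one limit and the spectrum needs two.

\subsection{Convolution operators}
Let $G$ be a countably infinite group. Its regular representation on $l^2(G)$ has no non-zero finite-dimensional invariant subspace, so $p=0$. If $G$ is virtually abelian, its group von Neumann algebra $L(G)$ embeds in a matrix algebra over an abelian algebra. Then $\nu<\infty$, and the reduced algebra $C_r^*(G)$ satisfies (S).

If $C_r^*(G)$ is of type I, it is nuclear. Then $G$ is amenable \cite{Lance}, so the full group algebra is of type I and $G$ is virtually abelian \cite{Thoma}. For all other groups, therefore, $C_r^*(G)$ is not of type I and $\nu=\infty$. The SCI of the spectrum on the unit ball is as follows.
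\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|cc}
&\ C_r^*(G)\ &\ L(G)\ \\\hline
G\text{ virtually abelian}&1&2\\
G\text{ not virtually abelian}&2&3
\end{array}
\]

\subsection{Block operators}
The diagonal, the compact (with $I$ adjoined) and the bounded operators receive the classifications found in \cite{BCHNS}. The Laurent operators with symbols in $L^\infty(\mathbb T)$ satisfy (S) but need two limits. So separability cannot be dropped from Theorem \ref{thm:one}(iii). Finally, the algebra $L^\infty(\mathbb T)\oplus\prod_nM_n$ gives a spectral problem in $\Delta_3^A\setminus(\Sigma_2^G\cup\Pi_2^G)$. This class does not occur among the spectral problems of \cite[Theorem 7.5]{BCHNS}.

\end{document}
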